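# Estimating Average Treatment Effects from Outcome-Free Summaries of High-Dimensional Covariates

Claude

*Autonomous unpublished manuscript*

**Summary.** The propensity score (PS) reduces any number of confounders to one score without reference to the outcome. A double-index PS adds a second score that is fitted with outcome data. We ask how large an outcome-free summary must be when an $s_\pi$-sparse PS has to be estimated from $n$ subjects with $p$ covariates. The summary may be any $B$-bit function of the covariates and treatments, and its analysis is unrestricted. When $p\gg n$, we show that root-$n$ estimation of the average treatment effect (ATE) is possible if and only if $B$ is at least of order $ps_\pi^2$, up to logarithmic factors. The covariate distribution may be unknown and the outcome regression arbitrary. Thus about $ps_\pi^2/n$ outcome-free scores per subject are needed in place of one outcome-informed score. For standard normal covariates and outcome regressions involving $s_\mu\ge s_\pi$ of them, we determine the whole trade-off: up to logarithmic factors, $n$ times the minimax mean squared error is
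$$1+\min\{s_\pi,\ s_\pi(p/B)^{1/2},\ s_\mu p/B,\ p/n\}.$$

## 1. Introduction

Studies based on electronic medical records often replace a long vector of covariates by a short summary before any outcome is examined. This keeps the design blind to the results (Rubin, 2008), limits the patient data that must be shared, and lets one design serve many outcomes. The justification is that the PS alone removes all measured confounding, for every outcome (Rosenbaum and Rubin, 1983). That result concerns the true PS. It does not say how short a summary can be when the PS must be learned from many covariates.

Let $\mathcal A_\pi$ and $\mathcal A_\mu$ be the sets of covariates that enter the PS and the outcome regressions. Cheng et al. (2020) proposed adjusting for two indices, one from each working model, mainly to regain the efficiency lost by discarding $\mathcal A_\mu\setminus\mathcal A_\pi$. Their theory covers $p=n^\nu$ with $\nu<1$ and fixed sparsity. They left open $p\gg n$, growing sparsity and uniform inference. In that regime the second index has a more basic role. A confounder can be too weakly related to treatment to be selected and still be related to the outcome strongly enough to cause bias. One may hope to catch such confounders by keeping a few more outcome-free scores.

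We determine how many are needed. For $p\gg n$, root-$n$ estimation requires $ps_\pi^2$ bits, and this suffices up to logarithms. The number is a fraction $s_\pi^2/n$ of the covariate matrix, so almost no compression is possible when $s_\pi$ approaches $n^{1/2}$. With independent normal covariates and an outcome regression as sparse as the PS, the requirement falls to $ps_\pi$. The lower bound applies to all summaries, including fitted scores, learned embeddings, matched sets and balance tables. It also applies to all analyses of them, whether or not they are linear in the outcomes.

With full data, root-$n$ inference is available when either the outcome model (Athey, Imbens and Wager, 2018) or the PS (Wang and Shah, 2024) has sparsity $o(n^{1/2}/\log p)$; see also Liu, Wang and Wang (2024). Gu et al. (2026) and Gu (2026) extend such bias corrections to general learners. These methods process covariates and outcomes together. Aikens, Greaves and Baiocchi (2020) and Jin and Zubizarreta (2025) bring outcome data into the design by sample splitting. Cytrynbaum (2026) bounds the precision attainable by covariate balance in randomized experiments, where there is no confounding. Communication lower bounds are known for sparse estimation with subjects divided among machines (Braverman et al., 2016), and for correlations with variables divided among machines (Hadar et al., 2019; Sahasranand and Tyagi, 2021; Tan and Han, 2026). To our knowledge, none of this work determines the size of a summary needed for confounding adjustment.

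Our main new tool is a second-order contraction bound, Lemma 2, obtained from a Gaussian transport coupling. The upper bounds combine known devices, which are credited where they appear. Section 2 formulates the problem and constructs the summaries. Section 3 gives the minimax results, Section 4 treats confidence intervals, and Section 5 discusses limitations. Complete proofs are in the Web Appendices.

## 2. Method

### 2.1 Notation and Problem Setup

We observe independent and identically distributed (iid) triples $(Y_i,T_i,X_i)$, $i=1,\dots,n$, with $Y_i\in[0,1]$, $T_i\in\{0,1\}$ and $X_i=(1,X_{i1},\dots,X_{ip})^\top$. Write $\pi(x)=\mathbb P(T=1\mid X=x)$ and $\mu_k(x)=\mathbb E(Y\mid X=x,T=k)$. Under consistency, positivity and no unmeasured confounding, the ATE is
$$\Delta=\mathbb E\{\mu_1(X)-\mu_0(X)\}.$$

An *outcome-free summary of $B$ bits* is a function $M$ of $\{(X_i,T_i)\}_{i\le n}$ that takes at most $2^B$ values. The analyst receives $M$ and all the pairs $(T_i,Y_i)$, and computes any estimator $\widehat\Delta$ from them. Both steps may use shared external randomness. For a model $\mathcal M$, let
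$$R(\mathcal M,B)=\inf_{M,\widehat\Delta}\ \sup_{\mathbb P\in\mathcal M}\mathbb E(\widehat\Delta-\Delta)^2 .$$
Root-$n$ estimation means that $nR(\mathcal M,B)$ stays bounded as $n\to\infty$.

We count bits because a single exact real number can encode the whole dataset. With $\ell=\log(np)$, recording $k$ scores per subject to polynomial precision takes $O(nk\ell)$ bits. We write $|\cdot|$ for the Euclidean norm. The positive constants $c$ and $C$ depend only on the link and the constants in Web Appendix A.

### 2.2 Models for the Nuisance Functions

Let $g$ be a known smooth increasing link with values in $[\epsilon,1-\epsilon]$, such as a rescaled logistic function. Model $\mathcal M_\pi(s_\pi)$ assumes
$$\pi(x)=g(\alpha^\top x),\qquad |\alpha|\le1,\qquad \alpha\text{ has at most }s_\pi\text{ nonzero slopes}. \tag{1}$$
The covariate law is unknown, sub-Gaussian and well conditioned. The outcome regressions are unrestricted, so any working outcome model may be wrong.

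The submodel $\mathcal M_N(s_\pi,s_\mu)$ has independent standard normal covariates and $|\mathcal A_\mu|\le s_\mu$. The form of $\mu_0$ and $\mu_1$ is still arbitrary. Throughout, $1\le s_\pi\le n^{1/2}$ and $s_\pi\le s_\mu\le p$.

### 2.3 Summaries and Estimators

Split the subjects into folds $\mathcal I_1,\mathcal I_2,\mathcal I_3$, each of size at least $\lfloor n/3\rfloor$. Let $\mathbb P_2$ and $\mathbb P_3$ denote averages over the last two. On $\mathcal I_1$, obtain $\widehat\alpha$ by least squares over a $1/n$-net of the parameter set in (1). Put
$$\widehat\pi=g(\widehat\alpha^\top X),\qquad \widehat a=\frac{T}{\widehat\pi}-\frac{1-T}{1-\widehat\pi},\qquad q=g'(\widehat\alpha^\top X)\,\widehat a^{\,2}.$$
The inverse probability weighting (IPW) estimator is $\mathbb P_3(\widehat aY)$. Given $\mathcal I_1$, its leading bias is $\theta^\top\omega$, where
$$\theta=\alpha-\widehat\alpha,\qquad \omega=\mathbb E(qXY).$$
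A summary must allow this bias to be removed, although $\omega$ is unknown when the summary is made.

*Row summary.* Fix $1\le t\le n/3$ and let $u=\epsilon^2q\,I(\|X\|_\infty\le L)\in[0,1]$, where $L=C\ell^{1/2}$. Release the weights $\widehat a_i$ for $i\in\mathcal I_3$, the imbalance vector $\mathbb P_3(\widehat aX)$, and $(u_i,X_i)$ for $t$ subjects in $\mathcal I_2$.

The analyst builds a second index from these $t$ subjects. With $\eta=(4Lt^{1/2})^{-1}$, $\Psi(G)=(p+1)^{-1}\sum_{j=0}^p\cosh(\eta G_j)$ and $G_0=0$, compute
$$\gamma_i=\nabla\Psi(G_{i-1}),\qquad G_i=G_{i-1}+u_iX_i(Y_i-\gamma_i^\top X_i),\qquad \widehat\gamma=t^{-1}\sum_{i=1}^t\gamma_i. \tag{2}$$
The estimator is
$$\widehat\Delta_{\rm row}=\mathbb P_3(\widehat aY)-\widehat\gamma^\top\mathbb P_3(\widehat aX).$$
The index $\widehat\gamma^\top X$ need not predict $Y$ well. Its residual only has to be nearly uncorrelated with each covariate, which is the principle used by Wang and Shah (2024). Recursion (2) is an exponentiated gradient update (Kivinen and Warmuth, 1997). It keeps the index linear, so its imbalance can be read from the released vector.

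*Single-score summaries.* The weights $\widehat a_i$ alone give the IPW estimator. If the covariate law is known, let $H=\mathbb E\{g'(\widehat\alpha^\top X)XX^\top\}$, with $\widehat\alpha$ held fixed, and let
$$\widehat\theta=H^{-1}\mathbb P_2\{X(T-\widehat\pi)\}.$$
One corrected weight per subject then gives $\widehat\Delta_{\rm lin}=\mathbb P_3\{(\widehat a-q\,\widehat\theta^\top X)Y\}$. This is a second-order estimator of the kind studied by Robins et al. (2008).

*Column summary.* This also uses a known covariate law. Fix $t=2^\Lambda\le n/3$ and $m>0$. Independently for each $j$ with $\widehat\theta_j\ne0$, draw $N_j\in\{0,1,2,4,\dots,t\}$ with
$$\mathbb P(N_j\ge2^l)=r_{jl}=\min\left\{1,\ \frac{m\widehat\theta_j^2}{2^l|\widehat\theta|^2}\right\},\qquad l=0,\dots,\Lambda .$$
Release the weights $\widehat a_i$, the values $q_iX_{ij}$ for the first $N_j$ subjects of $\mathcal I_3$, and the coefficients $\widehat\theta_j/r_{jl}$ for $2^l\le N_j$.

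Let $\widehat\omega_{jl}$ be the mean of $q_iX_{ij}Y_i$ over the first $2^l$ subjects of $\mathcal I_3$, soft-thresholded at $\tau_l=C(\ell/2^l)^{1/2}$. With $\widehat\omega_{j,-1}=0$, set
$$\widehat\Delta_{\rm col}=\mathbb P_3(\widehat aY)-\sum_j\ \sum_{l:\,2^l\le N_j}\frac{\widehat\theta_j}{r_{jl}}\,(\widehat\omega_{jl}-\widehat\omega_{j,l-1}). \tag{3}$$
This combines subsampling at several scales (Indyk and Woodruff, 2005) with randomized telescoping (Rhee and Glynn, 2015).

All released numbers are rounded to $O(\ell)$ bits, and all estimators are truncated to $[-1,1]$.

## 3. Minimax Properties

Define
$$\kappa=\max(1,B/p),\qquad \rho=\min\left(\frac{s_\pi}{\kappa^{1/2}},\ \frac{s_\mu}{\kappa},\ \frac pn\right).$$

**Theorem 1.** *Under the conditions of Web Appendix A, for every $B\ge1$,*
$$nR\{\mathcal M_N(s_\pi,s_\mu),B\}\ \ge\ c\left[1+\frac{\rho}{\log(2+\rho)}+\min\{\log_+(p/B),\,n^{1/2}\}\right].$$
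*The bound holds even if $Y$ is binary and follows a sparse probit regression on $(X,T)$.*

*Proof sketch.* Place $K\approx\kappa\rho$ prognostic covariates at random positions, with coefficients $\pm b$, where $b=K^{-1/2}$. Let about $\kappa^{1/2}\rho$ of them be weak confounders. Reverse the direction of confounding for one of these at a time, and change the treatment effect to compensate. Each step must change the law of the analyst's data by only $O(b^2\kappa^{1/2})$. A first-order contraction estimate gives only $O(b\kappa^{1/2})$.

Given the summary, a randomly chosen column of the covariate matrix is a Gaussian vector plus a displacement $V$ with $\mathbb E|V|^2=O(\kappa)$. Because $p\ge n$, the second moment matrix of $V$ is bounded, so displacements cannot point in a common direction. This gains the missing factor $b$ when $|V|\le1/b$. The analyst may recognize columns with larger displacements. However, only $O(\kappa)$ prognostic columns are of that kind, and their random signs hide the reversal.

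### 3.1 The Root-$n$ Threshold

**Theorem 2.** *Under the conditions of Web Appendix A, the row summary uses at most $C\ell(n+pt)$ bits and satisfies*
$$\sup_{\mathcal M_\pi(s_\pi)}n\,\mathbb E(\widehat\Delta_{\rm row}-\Delta)^2\le C(1+s_\pi^2\ell^4/t).$$

**Corollary 1.** *Suppose $p/n\to\infty$ and $s_\pi\ell^2=O(n^{1/2})$. Root-$n$ estimation over $\mathcal M_\pi(s_\pi)$ requires $ps_\pi^2=O(B)$. It is possible when $B\ge Cps_\pi^2\ell^5$.*

*Proof.* Apply Theorem 1 with $s_\mu=p$. If $nR$ is bounded, then so are $p/B$ and $\rho$. Since $p/n\to\infty$ and eventually $p\ge s_\pi^2$, this gives $s_\pi^2=O(\kappa)$ and $\kappa=O(B/p)$. For the converse, take $t=\min(\lceil s_\pi^2\ell^4\rceil,\lfloor n/3\rfloor)$ in Theorem 2. ∎

The estimator $\widehat\Delta_{\rm row}=\mathbb P_3\{\widehat a(Y-\widehat\gamma^\top X)\}$ uses the covariates in $\mathcal I_3$ only through $\widehat\alpha^\top X$ and $\widehat\gamma^\top X$. Two indices therefore suffice once the second may depend on outcomes. Without outcomes, Corollary 1 requires at least of order $ps_\pi^2/(n\ell)$ scores per subject. When $s_\pi\asymp n^{1/2}/\ell^2$, this is $p$ up to logarithms.

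### 3.2 Accuracy below the Threshold

**Theorem 3.** *Under the conditions of Web Appendix A, if $B\ge Cn\ell^2$, then*
$$nR\{\mathcal M_N(s_\pi,s_\mu),B\}\le C\left[1+\frac{s_\pi^2\ell^2}{n}+\min\left\{s_\pi\ell,\ \frac pn,\ s_\pi\ell^{5/2}\Big(\frac pB\Big)^{1/2},\ s_\mu\ell^5\frac pB\right\}\right].$$

The first two terms in the minimum are attained by IPW and $\widehat\Delta_{\rm lin}$, and the last two by $\widehat\Delta_{\rm col}$. Theorems 1 and 3, with the argument of Corollary 1, give the following.

**Corollary 2.** *If $B\ge Cn\ell^2$, then*
$$c\,\ell^{-1}(1+\rho)\ \le\ nR\{\mathcal M_N(s_\pi,s_\mu),B\}\ \le\ C\ell^5(1+\rho).$$
*If $p/n\to\infty$ and $s_\pi\ell=O(n^{1/2})$, root-$n$ estimation over $\mathcal M_N(s_\pi,s_\mu)$ requires $p\min(s_\pi^2,s_\mu)=O(B)$. It is possible when $B\ge Cp\min(s_\pi^2,s_\mu)\ell^5$.*

For $p=O(n)$, one score per subject attains the optimal rate in this model. For $p\ge ns_\pi$, no summary of at most $p$ bits improves on plug-in IPW by more than logarithmic factors. Beyond $p$ bits, the root mean squared error falls as $B^{-1/2}$ if $s_\mu=s_\pi$, but only as $B^{-1/4}$ if the outcome regression is unrestricted. The difference is caused by purely prognostic covariates. They produce no confounding themselves, yet they can raise the required size of the summary by a factor of $s_\pi$.

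## 4. Confidence Intervals

The row summary also supports uniform inference. Add to it the covariates of $t$ subjects from $\mathcal I_3$, which does not change the order of its size. Let $\widehat\sigma^2$ be the sample variance of $\widehat a(Y-\widehat\gamma^\top X)$ among these subjects.

**Proposition 1.** *Suppose $s_\pi^2\ell^4/t\to0$. Along any sequence of laws in $\mathcal M_\pi(s_\pi)$ with $\operatorname{var}(Y\mid X,T)$ bounded away from zero,*
$$|\mathcal I_3|^{1/2}(\widehat\Delta_{\rm row}-\Delta)/\widehat\sigma\ \to\ N(0,1)\quad\text{in distribution}.$$

The summary does not depend on the outcome. One release therefore gives a marginally valid Wald interval for each outcome that satisfies these conditions.

## 5. Discussion

The true PS is a one-dimensional summary that works for all outcomes. When $p\gg n$, this property does not survive estimation at root-$n$ accuracy. An outcome-informed index, as in the double-index PS, then replaces a number of outcome-free scores that grows linearly in $p/n$.

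The results have several limits. The bounds match only up to powers of $\ell$, and we have not studied finite-sample performance. The upper bounds assume a correct PS model and are not doubly robust. For an unknown covariate law we determine the root-$n$ threshold with unrestricted outcomes, but not the curve below it or the gain from outcome sparsity. Finally, the search over a net in the first stage is computationally expensive. The proofs allow any estimator with values in the parameter set of (1) that satisfies (6) below.

## References

Aikens, R. C., Greaves, D. and Baiocchi, M. (2020). A pilot design for observational studies: using abundant data thoughtfully. *Statistics in Medicine* **39**. arXiv:1908.09077.

Athey, S., Imbens, G. W. and Wager, S. (2018). Approximate residual balancing. *Journal of the Royal Statistical Society, Series B* **80**, 597–623.

Braverman, M., Garg, A., Ma, T., Nguyen, H. L. and Woodruff, D. P. (2016). Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*.

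Cheng, D., Chakrabortty, A., Ananthakrishnan, A. N. and Cai, T. (2020). Estimating average treatment effects with a double-index propensity score. *Biometrics* **76**. arXiv:1702.01349.

Cytrynbaum, M. (2026). The limits of experimental design: covariate balance beyond low dimension. arXiv:2608.18057.

Gu, Y. (2026). Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541.

Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

Hadar, U., Liu, J., Polyanskiy, Y. and Shayevitz, O. (2019). Communication complexity of estimating correlations. *STOC*.

Indyk, P. and Woodruff, D. (2005). Optimal approximations of the frequency moments of data streams. *STOC*.

Jin, Y. and Zubizarreta, J. (2025). Cross-balancing for data-informed design and efficient analysis of observational studies. arXiv:2511.15896.

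Kivinen, J. and Warmuth, M. K. (1997). Exponentiated gradient versus gradient descent for linear predictors. *Information and Computation* **132**, 1–63.

Liu, L., Wang, X. and Wang, Y. (2024). Root-n consistent semiparametric learning with high-dimensional nuisance parameters under minimal sparsity. arXiv:2305.04174.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability* **22**, 1679–1706.

Rhee, C.-H. and Glynn, P. W. (2015). Unbiased estimation with square root convergence for SDE models. *Operations Research* **63**, 1026–1043.

Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* **2**, 335–421.

Rosenbaum, P. R. and Rubin, D. B. (1983). The central role of the propensity score in observational studies for causal effects. *Biometrika* **70**, 41–55.

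Rubin, D. B. (2008). For objective causal inference, design trumps analysis. *Annals of Applied Statistics* **2**, 808–840.

Sahasranand, K. R. and Tyagi, H. (2021). Communication complexity of distributed high dimensional correlation testing. *IEEE Transactions on Information Theory* **67**.

Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis* **6**, 587–600.

Tan, J. Y. and Han, G. (2026). Information-theoretic bounds for sparse covariance estimation in the vertical-split distributed model. arXiv:2606.07124.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Villani, C. (2009). *Optimal Transport: Old and New*. Springer.

Wang, Y. and Shah, R. D. (2024). Debiased inverse propensity score weighting for estimation of average treatment effects with high-dimensional confounders. *Annals of Statistics* **52**. arXiv:2011.08661.

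# Supporting Information

## Web Appendix A: Regularity Conditions

(i) The link $g:\mathbb R\to[\epsilon,1-\epsilon]$ is twice differentiable, with $g(0)=1/2$, $0<g'\le1$ and $|g''|\le1$.

(ii) For every unit vector $v$, $\mathbb E(v^\top X)^2\ge c_0$ and $\mathbb E\exp\{(v^\top X)^2/C_0\}\le2$. Here $0<c_0\le1$ and $C_0\ge8$, so standard normal covariates qualify.

(iii) $Y\in[0,1]$, $n\ge6$, $1\le s_\pi\le n^{1/2}$ and $s_\pi\le s_\mu\le p$.

Below, $N$ is a standard normal vector independent of everything else. Besides Bernstein's inequality, we use four known facts.

**(F1)** Any law $\nu$ on $\mathbb R^d$ has a coupling of $\xi\sim\nu$ with $W\sim N(0,I_d)$ such that $\mathbb E|\xi-W|^2\le2\,{\rm KL}\{\nu\,\|\,N(0,I_d)\}$ (Talagrand, 1996). Optimal couplings can be chosen measurably in $\nu$ (Villani, 2009, Corollary 5.22).

**(F2)** If $\psi$ is 1-Lipschitz, then $\operatorname{var}\psi(N)\le1$. This is the Gaussian Poincaré inequality.

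**(F3)** If $\xi_1,\dots,\xi_m$ are iid $N(0,I_n)$ and $m\ge n$, then $\mathbb E\|m^{-1}\sum_j\xi_j\xi_j^\top\|_{\rm op}\le C$ (Vershynin, 2018, Chapter 4).

**(F4)** Martingale differences $d_i$ in $\mathbb R^{p+1}$ satisfy $\mathbb E\|\sum_id_i\|_\infty^2\le C\log(p+2)\sum_i\mathbb E\|d_i\|_\infty^2$. This follows from 2-smoothness of the $r$-norm with $r=\max\{2,\log(p+1)\}$ (Pinelis, 1994).

## Web Appendix B: Derivations

### Supporting Lemmas

Lemma 1 replaces the PS model by a model with independent columns. Lemma 2 is the second-order contraction bound. Lemma 3 collects the properties of the first stage.

**Lemma 1.** *Let $\zeta\in\mathbb R^p$ with $|\zeta|\le1$. Consider two laws for the nonconstant covariates and the treatment. In the first, $T$ is a fair coin and the covariates given $T$ are $N\{(2T-1)\zeta,I_p\}$. In the second, the covariates are $N(0,I_p)$ and $\pi(x)=g[\zeta^\top x/\{2g'(0)\}]$. The total variation distance between samples of size $n$ is at most $Cn^{1/2}|\zeta|^2$.*

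*Proof.* Put $y=(2T-1)\zeta^\top x$. Relative to independent normal covariates and a fair coin, the densities are $h_1=\exp(y-|\zeta|^2/2)$ and $h_2=1+y+O(y^2)$. Hence $|h_1-h_2|\le C(y^2+|\zeta|^2)e^{|y|}$. Under the reference law $y\sim N(0,|\zeta|^2)$, so $\mathbb E\{(h_1-h_2)^2/h_1\}\le C|\zeta|^4$. This bounds the Kullback–Leibler divergence per subject. Apply Pinsker's inequality. ∎

**Lemma 2.** *Let $b>0$, and let $\psi:\mathbb R^n\to[-1,1]$ be odd and 1-Lipschitz. Put $h(y)=\mathbb E\psi(y+N)$ and $d=\mathbb E\nabla h(bN)$. Let $w$ be a real random variable, let $W\sim N(0,I_n)$ be independent of $w$, and let $\xi=W+V$, where $V$ may depend on both. Assume finite second moments. Define*
$$\chi=I(|w|\le1,\ b|V|\le1),\quad A^2=\mathbb E\{w^2(1-\chi)\},\quad v^2=\mathbb E|V|^2,\quad \lambda=1+\|\mathbb E\xi\xi^\top\|_{\rm op}^{1/2}.$$
*Then*
$$\big|\mathbb E\{w\chi h(b\xi)\}-b\,d^\top\mathbb E(w\xi)\big|\le2\lambda bA+3\lambda b^2v. \tag{4}$$

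*Proof.* Work in $L_2\{N(0,I_n)\}$. Let $E_z(x)=\exp(z^\top x-|z|^2/2)$ and $F_z(x)=E_z(x)-1-z^\top x$. Gaussian integration gives
$$\|E_z-1\|^2=e^{|z|^2}-1,\qquad \langle F_z,F_{z'}\rangle=e^{z^\top z'}-1-z^\top z'.$$
Let $\psi_W=\psi(bW+\cdot)$ and $\bar\psi=\mathbb E\psi_W$. Then $h(bW+z)=\langle\psi_W,E_z\rangle$ and $d=\mathbb E\{\bar\psi(N)N\}$. Therefore
$$h(b\xi)=h(bW)+\langle\psi_W-\bar\psi,E_{bV}-1\rangle+b\,d^\top V+\langle\bar\psi,F_{bV}\rangle. \tag{5}$$
Note that $|d|\le1$, $\|\bar\psi\|\le1$ and $\|\mathbb EVV^\top\|_{\rm op}\le\lambda^2$. Multiply (5) by $w\chi$ and take expectations term by term.

*First term.* Since $h$ is odd and $W$ is independent of $w$, $\mathbb E\{wh(bW)\}=0$. By (F2), $\mathbb Eh(bW)^2\le b^2$. Hence $|\mathbb E\{w\chi h(bW)\}|=|\mathbb E\{w(1-\chi)h(bW)\}|\le bA$.

*Second term.* Applying (F2) at each $x$ gives $\mathbb E\|\psi_W-\bar\psi\|^2\le b^2$. Also $|w|\chi\le1$ and $\chi\|E_{bV}-1\|^2\le2b^2|V|^2$. By the Cauchy–Schwarz inequality, the contribution is at most $2^{1/2}b^2v$.

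*Third term.* We have $\mathbb E(wV)=\mathbb E(w\xi)$. The contribution therefore differs from $b\,d^\top\mathbb E(w\xi)$ by $b|\mathbb E\{w(1-\chi)d^\top V\}|\le\lambda bA$.

*Fourth term.* Let $(w',\chi',V')$ be an independent copy. When $\chi\chi'=1$, the number $y=b^2V^\top V'$ lies in $[-1,1]$, where $0\le e^y-1-y\le y^2$. Thus
$$\|\mathbb E(w\chi F_{bV})\|^2=\mathbb E\{ww'\chi\chi'(e^y-1-y)\}\le b^4\,\mathbb E(V^\top V')^2\le b^4\lambda^2v^2 .$$
The contribution is at most $\lambda b^2v$. Adding the four bounds and using $\lambda\ge1$ proves (4). ∎

**Lemma 3.** *Under $\mathcal M_\pi(s_\pi)$,*
$$\mathbb E|\theta|^4\le C(s_\pi\ell/n)^2. \tag{6}$$
*Given $\mathcal I_1$, the matrices $H$ and $\mathbb E(uXX^\top)$ have smallest eigenvalue at least $c$, and $|\omega|\le C$. Moreover, for every $\gamma\in\mathbb R^{p+1}$,*
$$\mathbb E\{\widehat a(Y-\gamma^\top X)\}-\Delta=\theta^\top\mathbb E\{qX(Y-\gamma^\top X)\}+O\{|\theta|^2(1+|\gamma|)\}. \tag{7}$$

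*Proof.* Choose the constant in $L$ large enough that $\mathbb P(\|X\|_\infty>L)\le n^{-2}$. Enlarging it if necessary, condition (ii) and the Cauchy–Schwarz inequality give a constant $C_1$ such that
$$\mathbb E\{(v^\top X)^2I(|\alpha_1^\top X|\le C_1,\ |\alpha_2^\top X|\le C_1,\ \|X\|_\infty\le L)\}\ge c_0|v|^2/2$$
for all $v$ and all $|\alpha_1|,|\alpha_2|\le1$. Now $g'$ is bounded below on $[-C_1,C_1]$, and $|\widehat a|\ge1$. This proves the eigenvalue bounds, and also $\|g(\alpha_1^\top X)-g(\alpha_2^\top X)\|_2\ge c|\alpha_1-\alpha_2|$. The bound on $\omega$ follows from $|v^\top\omega|\le C\,\mathbb E|v^\top X|$.

The net can be chosen with log cardinality at most $Cs_\pi\ell$. For a candidate $\pi'$, the excess loss $(T-\pi')^2-(T-\pi)^2$ is bounded by 1. It has mean $\|\pi'-\pi\|_2^2$ and second moment at most four times that mean. By Bernstein's inequality, with probability at least $1-n^{-2}$, every empirical excess loss is within $\|\pi'-\pi\|_2^2/2+Cs_\pi\ell/n$ of its mean. Comparison with the net point nearest $\alpha$ gives $|\theta|^2\le Cs_\pi\ell/n$ on this event. Since $|\theta|\le2$ always, (6) follows.

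Let $a$ be the weight formed from the true PS. Then $\mathbb E\{a(Y-\gamma^\top X)\}=\Delta$. Taylor expansion gives $\widehat a-a=q\,\theta^\top X+O\{(\theta^\top X)^2\}$. Together with (ii), this proves (7). ∎

### Proof of Theorem 1

We may condition on the external randomness, because the bounds on tests below are uniform in it. The constant term follows from the usual two-point argument, with $\alpha=0$, $\mu_0=1/2$ and $\mu_1=1/2\pm cn^{-1/2}$. For the second term we may therefore assume $\rho\ge\rho_0$, where $\rho_0$ is a large constant.

*Step 1: a chain of experiments.* For a small absolute constant $c_1\le1/4$, set
$$K=\lfloor\kappa\rho\rfloor,\quad s=\lfloor c_1\kappa^{1/2}\rho\rfloor,\quad b=K^{-1/2},\quad \vartheta=\frac1{4(\log\rho)^{1/2}},\quad \delta=\frac{sb\vartheta}{n^{1/2}}.$$
The definition of $\rho$ gives $s\le s_\pi$, $2s\le K\le s_\mu$ and $K\le s_\pi^2/\rho\le n\le p/\rho$. Also
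$$\rho^{-1}\le\kappa b^2\le2\rho^{-1},\qquad \delta\le1,\qquad n\delta^2\ge c\rho/\log\rho. \tag{8}$$

For $k=0,\dots,s$, define an experiment $P_k$ as follows. The $T_i$ are fair coins, and $e=n^{-1/2}(2T_i-1)_{i\le n}$ is the resulting unit vector. Draw distinct positions $J_1,\dots,J_K$ uniformly from $\{1,\dots,p\}$, and draw independent fair signs $\sigma_1,\dots,\sigma_K$. Given these, the columns $\xi_j=(X_{ij})_{i\le n}$ are independent normal vectors with identity covariance. Column $J_l$ has mean $\vartheta\sigma_le$ if $l\le k$, and mean $-\vartheta\sigma_le$ if $k<l\le s$. All other means are zero. Finally,
$$Y^*=b\sum_{l=1}^K\sigma_l\xi_{J_l}+(s-2k)b\vartheta e+2^{1/2}N,\qquad Y_i=I(Y_i^*>0).$$

Given positions and signs, apply Lemma 1 with $|\zeta|^2=s\vartheta^2/n$, keeping the law of $Y^*$ given $(X,T)$ unchanged. For large $\rho_0$, each of $P_0$ and $P_s$ is within total variation $C\vartheta^2\le1/8$ of a mixture of iid samples from $\mathcal M_N(s_\pi,s_\mu)$. The covariate coefficients in $Y^*$ have squared norm $Kb^2=1$. Hence every law in the first mixture has ATE $2\Phi(\delta/3^{1/2})-1\ge\delta/3$, where $\Phi$ is the standard normal distribution function. Every law in the second has the opposite ATE.

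We will show that, for an absolute constant $C_2$, every test $f(Y^*;M,T)\in[0,1]$ satisfies
$$|P_kf-P_{k-1}f|\le C_2b^2\kappa^{1/2},\qquad k=1,\dots,s. \tag{9}$$
Summing gives $|P_sf-P_0f|\le2C_2c_1\le1/4$ for small $c_1$. The probabilities of $\widehat\Delta>0$ under the two mixtures then differ by at most $1/2$. So under one mixture $|\widehat\Delta-\Delta|\ge\delta/3$ with probability at least $1/4$. Thus $R\ge\delta^2/36$, and (8) gives the second term of the theorem.

*Step 2: a common reference law.* Fix $k$. Let $Q$ be the law of treatments, positions, signs and columns under $P_k$, except that column $J_k$ has mean zero. Expectations in Steps 2–5 are under $Q$. Call the indices in $\mathcal F=\{k\}\cup\{s+1,\dots,K\}$ *free*. There are at least $K/2$ of them, and they are exchangeable. Their signs are independent of the treatments, positions, columns, other signs and $M$.

Suppressing $(M,T)$, put $f_1(y)=\mathbb Ef(y+N)$ and $f_2(y)=\mathbb Ef_1(y+N)$, with expectations over $N$ only. Differentiating the normal density shows that both functions have gradient norm and Hessian operator norm at most 1. Let
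$$U=b\sum_{l=1}^K\sigma_l\xi_{J_l}+(s-2k+1)b\vartheta e,\qquad \sigma=\sigma_k,\quad \xi=\xi_{J_k},\quad Z=e^\top\xi .$$
The likelihood ratios of $P_k$ and $P_{k-1}$ relative to $Q$ are $\bar w+\sigma w$ and $\bar w-\sigma w$, where
$$\bar w=e^{-\vartheta^2/2}\cosh(\vartheta Z),\qquad w=w(Z)=e^{-\vartheta^2/2}\sinh(\vartheta Z).$$
Therefore
$$P_kf-P_{k-1}f=\mathbb E\{(\bar w+\sigma w)f_2(U-b\vartheta e)-(\bar w-\sigma w)f_2(U+b\vartheta e)\}.$$
By Taylor expansion this equals $2\mathbb E\{\sigma wf_2(U)\}-2b\vartheta\,\mathbb E\{\bar w\,e^\top\nabla f_2(U)\}+O(b^2)$. By exchangeability, $\bar w$ may be replaced by its average over the free indices. That average has mean 1 and variance $O(b^2)$. Hence
$$P_kf-P_{k-1}f=2\mathbb E\{\sigma wf_2(U)\}-2b\vartheta\,\mathbb E\{e^\top\nabla f_2(U)\}+O(b^2). \tag{10}$$

*Step 3: the coupling.* Call the $p'=p-K+1$ positions outside $\{J_l:l\ne k\}$ the *pool*. Note that $p'\ge p/2\ge n$. Let $\mathcal G$ be generated by the treatments, the pairs $(J_l,\xi_{J_l})$ for $l\ne k$, the signs that are not free, and the projections $e^\top\xi_j$ of all pool columns.

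Given $\mathcal G$, the components $\xi_j^\perp$ of the pool columns orthogonal to $e$ are independent standard normal vectors in $e^\perp$. The position $J_k$ is uniform on the pool and independent of these components and of $M$. By independence, the conditional mutual informations satisfy
$$\sum_{j\in\rm pool}{\rm I}(\xi_j^\perp;M\mid\mathcal G)\le{\rm I}\{(\xi_j^\perp)_{j\in\rm pool};M\mid\mathcal G\}\le B\log2 .$$

Given $(\mathcal G,M,J_k)$, use (F1) and fresh randomness to couple $\xi^\perp$ with a standard normal vector in $e^\perp$. Add an independent standard normal coordinate along $e$ to obtain $W$, and set $V=\xi-W$. Then $W\sim N(0,I_n)$ given $(\mathcal G,M,J_k)$. In particular, $W$ is independent of $w$ given $(\mathcal G,M)$. Moreover,
$$\mathbb E|V|^2\le2B\log2/p'+2\le5\kappa. \tag{11}$$

Let $\chi=I(|w|\le1,\ b|V|\le1)$. The event $|w|>1$ implies $|Z|>2(\log\rho)^{1/2}$, which has probability at most $2\rho^{-2}$. Also $\mathbb Ew^4\le C$. By (8) and (11),
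$$\mathbb E\{w^2(1-\chi)\}\le\mathbb E\{w^2I(|w|>1)\}+b^2\,\mathbb E|V|^2\le C\kappa b^2. \tag{12}$$

*Step 4: the case $\chi=0$.* Carry out the same construction for every free index $l$, obtaining $(w_l,\chi_l)$. None of these variables uses the free signs. Exchangeability, orthogonality of the signs and (12) give
$$|\mathbb E\{\sigma w(1-\chi)f_2(U)\}|\le\frac1{|\mathcal F|}\,\mathbb E\Big|\sum_{l\in\mathcal F}\sigma_lw_l(1-\chi_l)\Big|\le\left[\frac{\mathbb E\{w^2(1-\chi)\}}{|\mathcal F|}\right]^{1/2}\le Cb^2\kappa^{1/2}. \tag{13}$$

*Step 5: the case $\chi=1$.* Put $U^\circ=U-b\sigma\xi$ and
$$\psi(y)=\tfrac12\,\mathbb E\{f_1(U^\circ+y)-f_1(U^\circ-y)\mid\mathcal G,M\}.$$
This expectation averages only over free signs. The function $\psi$ is odd, 1-Lipschitz and bounded by 1. With $h$ and $d$ as in Lemma 2,
$$\mathbb E\{\sigma w\chi f_2(U)\}=\mathbb E\{w\chi h(b\xi)\},\qquad d=\mathbb E\{\nabla f_2(U^\circ+bN)\mid\mathcal G,M\}.$$

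Apply Lemma 2 conditionally on $(\mathcal G,M)$. Since $J_k$ is uniform on the pool,
$$\mathbb E(\xi\xi^\top\mid\mathcal G,M)=\mathbb E\Big(\frac1{p'}\sum_{j\in\rm pool}\xi_j\xi_j^\top\ \Big|\ \mathcal G,M\Big).$$
Jensen's inequality and (F3) give $\mathbb E\lambda^2\le C$. By (11), (12) and the Cauchy–Schwarz inequality, the right side of (4) has expectation at most $Cb^2\kappa^{1/2}$.

Similarly, $\mathbb E(w\xi\mid\mathcal G,M)$ is the conditional mean of $p'^{-1}\sum_{j\in\rm pool}w(e^\top\xi_j)\xi_j$. Given the treatments and the pool, the summands are iid with mean $\vartheta e$ and second moment at most $Cn$. Thus
$$\mathbb E\big|\mathbb E(w\xi\mid\mathcal G,M)-\vartheta e\big|\le C(n/p)^{1/2}\le C\rho^{-1/2}\le Cb\kappa^{1/2}.$$
As $|d|\le1$, we obtain
$$\mathbb E\{\sigma w\chi f_2(U)\}=b\vartheta\,\mathbb E(e^\top d)+O(b^2\kappa^{1/2}). \tag{14}$$

Finally, $\sigma W$ is standard normal and independent of $(\mathcal G,M,U^\circ)$. Hence $\mathbb E(e^\top d)=\mathbb E\{e^\top\nabla f_2(U^\circ+b\sigma W)\}$. Because $U=U^\circ+b\sigma W+b\sigma V$, this differs from $\mathbb E\{e^\top\nabla f_2(U)\}$ by at most $b\,\mathbb E|V|\le Cb\kappa^{1/2}$. On substituting (13) and (14) into (10), the leading terms cancel. This proves (9).

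*Step 6: the logarithmic term.* We may assume that $p/B$ exceeds a large constant. Now take $\vartheta^2=\min\{\tfrac12\log(p/B),\,c_2n^{1/2}\}$, with $c_2$ small. Treatments are again fair coins.

Under $P'$, one uniformly chosen column $\xi_J$ has mean $\vartheta e$, and $Y^*=\xi_J+2^{1/2}N$. By Lemma 1, $P'$ is within total variation $1/4$ of a mixture of samples from $\mathcal M_N(1,1)$ with ATE zero. Under $P''$, all columns have mean zero and $Y^*=\vartheta e+3^{1/2}N$. This is a randomized trial with ATE at least $\vartheta/(3n^{1/2})$.

Given the treatments and a value $M$ of the summary, let
$$\phi_M(\xi)=\exp(\vartheta e^\top\xi-\vartheta^2/2)\,f_2(\xi;M,T).$$
With $\xi_1,\dots,\xi_p$ iid standard normal,
$$P''f-P'f=\mathbb E\Big\{\mathbb E_N\phi_M(N)-p^{-1}\sum_j\phi_M(\xi_j)\Big\}.$$
Each of the at most $2^B$ functions $\phi$ is nonnegative and has second moment at most $\exp(\vartheta^2)$. The inequality $\exp(-y)\le1-y+y^2/2$ for $y\ge0$ gives $\log\mathbb E\exp\{z(\mathbb E\phi-\phi)\}\le z^2\exp(\vartheta^2)/2$ for $z>0$. The exponential bound for a finite maximum now yields
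$$P''f-P'f\le\{2\exp(\vartheta^2)B\log2/p\}^{1/2}\le1/4 .$$
Test whether $\widehat\Delta$ exceeds half the ATE under $P''$. As in Step 1, this gives $nR\ge c\vartheta^2$. ∎

### Rounding

Every real number released in Section 2.3 has expected absolute value bounded by a power of $np$. For the sampled coefficients this holds because $\mathbb E\{I(N_j\ge2^l)/r_{jl}\}=1$ given the data. By Markov's inequality, all released numbers are at most $(np)^C$ with probability at least $1-n^{-2}$. If this fails, or if the bit budget would be exceeded, the summary is a failure symbol and the estimate is zero.

Otherwise the numbers are rounded toward zero with precision $(np)^{-C'}$, using $O(\ell)$ bits each. For IPW, $\widehat\Delta_{\rm lin}$ and $\widehat\Delta_{\rm col}$, the estimate is Lipschitz in these numbers with a constant polynomial in $np$. For large $C'$, rounding therefore changes it by at most $1/n$. Recursion (2) is treated separately below.

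### Proofs of Theorem 2 and Proposition 1

The bit count is immediate. Condition on $\mathcal I_1$, and write $\Psi_i=\Psi(G_i)$ and $y_i=\gamma_i^\top X_i$.

We show by induction that $\Psi_i\le1+i$. Given this for $i-1$, we have $\|\gamma_i\|_1\le\eta\Psi_{i-1}\le\eta t$. Each coordinate of $\eta(G_i-G_{i-1})$ is then at most $\eta L(1+L\eta t)\le1$ in absolute value. For $|z|\le1$, $\cosh(x+z)\le\cosh x+z\sinh x+z^2\cosh x$. Since $\eta^2L^2\Psi_{i-1}\le1/16$,
$$\Psi_i-\Psi_{i-1}\le u_i\{y_i(Y_i-y_i)+(Y_i-y_i)^2/16\}\le u_i(5-3y_i^2)/8 .$$
This completes the induction. As $\Psi_t\ge1=\Psi_0$, it also gives
$$\sum_{i\le t}u_iy_i^2\le2t,\qquad \|G_t\|_\infty\le\eta^{-1}\log\{2(p+1)(t+1)\}\le C\ell^{3/2}t^{1/2}. \tag{15}$$

Each $\gamma_i$ depends only on earlier subjects. The first bound in (15), Lemma 3 and Jensen's inequality therefore give $\mathbb E|\widehat\gamma|^2\le C$.

The function $S(\gamma)=\mathbb E\{uX(Y-\gamma^\top X)\}$ is affine. So $G_t-tS(\widehat\gamma)$ is the sum of the martingale differences $G_i-G_{i-1}-S(\gamma_i)$. By (15), $\sum_i\|G_i-G_{i-1}\|_\infty^2\le6L^2t$. Combining (F4) with (15), we have
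$$\mathbb E|\widehat\gamma|^2\le C,\qquad \mathbb E\|S(\widehat\gamma)\|_\infty^2\le C\ell^3/t. \tag{16}$$

To account for rounding, apply this argument to the rounded pairs $(u_i,X_i)$. They are still iid and satisfy the same bounds. Since $\|\gamma_i\|_1\le\eta t$, passing between rounded and exact variables changes $S(\gamma_i)$ and $\mathbb E\{u(\gamma_i^\top X)^2\}$ by at most $1/n$. So (16) remains true. Rounding the weights and the imbalance vector has an equally small effect.

Given $\mathcal I_1$ and $\mathcal I_2$, the estimator is an iid average with variance at most $C(1+|\widehat\gamma|^2)/n$. By (7), its bias is at most
$$C\|\theta\|_1\|S(\widehat\gamma)\|_\infty+C(|\theta|^2+n^{-1})(1+|\widehat\gamma|).$$
The term $n^{-1}$ accounts for the event $\|X\|_\infty>L$. Since $\|\theta\|_1^2\le(2s_\pi+1)|\theta|^2$, (6) and (16) bound the expected squared bias by $Cs_\pi^2\ell^4/(nt)$. This proves Theorem 2.

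Under the conditions of Proposition 1, the bias is $o_p(n^{-1/2})$ and $t\to\infty$. Given the first two folds, $\widehat a(Y-\widehat\gamma^\top X)$ has variance bounded away from zero, because $|\widehat a|\ge1$. Its fourth moment is at most $C(1+|\widehat\gamma|)^4=O_p(1)$. Lyapunov's theorem gives conditional asymptotic normality, and Chebyshev's inequality gives ratio consistency of $\widehat\sigma^2$. The variance condition keeps $\Delta$ away from $\pm1$, so truncation has no asymptotic effect. ∎

### Proof of Theorem 3

By (6) and (7) with $\gamma=0$, IPW has mean squared error at most $Cs_\pi\ell/n$. This gives the first term.

Given $\mathcal I_1$, Taylor expansion, condition (ii) and Lemma 3 give
$$|\mathbb E\widehat\theta-\theta|\le C|\theta|^2,\qquad \|\operatorname{cov}(\widehat\theta)\|_{\rm op}\le C/n,\qquad \mathbb E|\widehat\theta|^2\le C(1+p/n). \tag{17}$$
Given the first two folds, $\widehat\Delta_{\rm lin}$ has bias $(\theta-\widehat\theta)^\top\omega+O(|\theta|^2)$ and variance at most $C(1+|\widehat\theta|^2)/n$. Hence $n$ times its mean squared error is at most $C(1+s_\pi^2\ell^2/n+p/n)$. This gives the second term and proves the theorem when $p\le n$. Both summaries use $O(n\ell)$ bits.

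Now let $p>n$, and use the column summary with $m=cB/\ell^2$. Given the data, the $N_j$ are independent and bounded by $n$, and $\sum_j\mathbb EN_j\le(\Lambda+1)m$. By Bernstein's inequality, $\sum_jN_j\le C(m+n)\ell$ with probability at least $1-n^{-2}$. Columns with $N_j=0$ need not be described. On this event the summary uses at most $C(m+n)\ell^2\le B$ bits.

The covariates are independent and centered. Thus $\omega_j=0$ unless $j=0$ or $j$ lies in $\mathcal A_\mu$ or in the support of $\alpha$ or $\widehat\alpha$. So $\omega$ has at most $4s_\mu$ nonzero entries.

The variables $qX_jY$ are uniformly sub-Gaussian. Let $\mathcal E$ be the event that, for all $j$ and $l$, their mean over the first $2^l$ subjects of $\mathcal I_3$ is within $\tau_l$ of $\omega_j$. This event depends only on $\mathcal I_1$ and $\mathcal I_3$, and it has probability at least $1-n^{-2}$. By truncation, its complement contributes $O(n^{-2})$ to the risk. On $\mathcal E$, $\widehat\omega_{jl}$ lies between $0$ and $\omega_j$ and is within $2\tau_l$ of $\omega_j$. With $D_{jl}=\widehat\omega_{jl}-\widehat\omega_{j,l-1}$, it follows that
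$$\sum_jD_{jl}^2\le C\min(1,\ s_\mu\ell\,2^{-l}). \tag{18}$$

Given all the data, the double sum in (3) has mean $\widehat\theta^\top\widehat\omega$, where $\widehat\omega=(\widehat\omega_{j\Lambda})_j$. Since $\widehat\theta_j^2(r_{jl}^{-1}-1)\le2^l|\widehat\theta|^2/m$, (18) bounds its variance on $\mathcal E$ by
$$(\Lambda+1)\sum_{j,l}\widehat\theta_j^2D_{jl}^2(r_{jl}^{-1}-1)\le\frac{C\ell|\widehat\theta|^2}{m}\min(t,\ s_\mu\ell^2).$$

It remains to compare $\widehat\theta^\top\widehat\omega$ with the IPW bias. With expectations conditional on $\mathcal I_1$,
$$\widehat\theta^\top\widehat\omega-\theta^\top\omega=(\widehat\theta-\mathbb E\widehat\theta)^\top\widehat\omega+(\mathbb E\widehat\theta-\theta)^\top\widehat\omega+\theta^\top(\widehat\omega-\omega).$$
On $\mathcal E$ we have $|\widehat\omega|\le|\omega|\le C$. By independence of the folds and (17), the first term contributes at most $C/n$ to the mean square. The second term is $O(|\theta|^2)$, and the third is at most $2\tau_\Lambda\|\theta\|_1$ in absolute value. Using (6), (7) and (17), we conclude that
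$$n\,\mathbb E(\widehat\Delta_{\rm col}-\Delta)^2\le C\left\{1+\frac{s_\pi^2\ell^2}{t}+\frac{\ell^3p}{B}\min(t,\ s_\mu\ell^2)\right\}.$$

Taking $t$ to be the largest power of two not exceeding $n/3$ gives the fourth term. For the third, let $t^*=s_\pi\{B/(p\ell)\}^{1/2}$. If $t^*<1$, the third term exceeds the first and there is nothing to prove. Otherwise take $t$ to be the largest power of two not exceeding $\min(t^*,n/3)$. This gives the bound $C\{1+s_\pi^2\ell^2/n+s_\pi\ell^{5/2}(p/B)^{1/2}\}$. ∎
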